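\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{\bar G}
\newcommand{\Sb}{\bar\Sigma}
\newcommand{\tr}{\operatorname{tr}}

\title{Kalman--Bucy Filtering with Randomized Sensing:\\
The Covariance Bound from a Single Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sensing turns the error covariance of a Kalman--Bucy filter into a random process. Wang, Agrawal and Panagou showed that its mean is bounded above by the solution of an averaged Riccati equation, provided the information matrix has a constant conditional mean given the current covariance. We prove this theorem, under the same hypothesis, by differentiating one scalar quadratic form along each sample path. The mean of the derivative is a mean square, which gives the bound together with an exact expression for its slack. Neither matrix concavity nor a Riccati comparison theorem is needed. We also give short proofs of the results built on the bound. For stable isotropic dynamics and positive definite averaged information, one substitution yields the steady state, its uniqueness and convergence to it. For a field with a Mat\'ern-$\frac12$ temporal kernel, sensed uniformly on a grid, the grid-independent limit of the steady-state clarity bound follows from Mercer's expansion, Riemann sums and polynomial approximation.
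\end{abstract}

\section{Introduction}

The accuracy of a Kalman--Bucy filter is described by a Riccati differential equation \cite{KB}. When the sensors are placed at random, the quadratic coefficient of this equation is random, and the mean covariance obeys no closed equation. A natural substitute is the Riccati equation with that coefficient replaced by its average. Wang et al.\ \cite[Thm.~4]{WAP} proved that, under a conditional-mean hypothesis, this substitute bounds the mean covariance from above. They then used it to choose the number of sensors for estimating a spatiotemporal field.

Their proof, like those of the related bounds reviewed in Section~\ref{sec:lit}, has two stages. Concavity and Jensen's inequality first give a matrix differential inequality for the mean. A comparison argument then turns it into an inequality between solutions. In \cite{WAP} these stages rest on three lemmas. This raises a question: \emph{can the gap between the bound and the mean be computed directly, in a form whose sign is evident?}

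It can. We test the gap against one deterministic vector trajectory before taking any expectation, and both stages reduce to recognizing a square. The contributions are the following.
\begin{itemize}
\item We prove the covariance bound \cite[Thm.~4]{WAP} in full generality from the product rule and the tower property (Theorem~\ref{thm:main}). The argument is a chain of equalities that ends in a nonnegative integral.
\item For stable isotropic dynamics and positive definite averaged information, we obtain the closed-form steady state \cite[Thm.~7]{WAP}, including uniqueness and convergence, from one change of variable (Theorem~\ref{thm:closed}).
\item For uniform on-grid sensing and a Mat\'ern-$\frac12$ temporal kernel, we derive the grid-independent limit \cite[Thm.~20]{WAP} without any theorem on the convergence of eigenvalues (Theorem~\ref{thm:limit}).
\end{itemize}
These statements are due to Wang et al.; our contribution lies in the proofs. We also record a restriction that their hypothesis imposes when the initial covariance is deterministic (Proposition~\ref{prop:rigid}). None of the theorems depends on it.

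\section{Literature Review}\label{sec:lit}

In discrete time, Sinopoli et al.\ \cite{Sin} bounded the mean covariance under packet loss, and Gupta et al.\ \cite{Gup} did so under random sensor selection. Both combine concavity of the Riccati map with its monotonicity.

Wang et al.\ \cite{WAP} carried this scheme to continuous time. They prove that the Riccati operator is concave, write the difference of two of its values in Lyapunov form, and show that a Lyapunov differential inequality preserves positive semidefiniteness. For Poisson measurement arrivals, Ahdab et al.\ \cite[Prop.~6.1]{ALT} gave an analogous upper bound. Choe and Han \cite{CH} obtained two-sided bounds in that setting, by isolating a Jensen gap and then applying Nagumo's invariance criterion to the semidefinite cone.

The argument closest to ours is that of Bishop and Del Moral \cite{BD19}, who show that the mean of a matrix Riccati diffusion lies below the deterministic flow. They derive this from a comparison lemma for Riccati inequalities \cite[Lem.~4.2]{BD19}, which they prove with a polarization identity. An integral form of that identity, for two deterministic solutions, appears in \cite[proof of Prop.~4.3]{BD17}. Our Eq.~\eqref{eq:identity} is a scalar version of the same algebra, which is the classical completion of squares from linear-quadratic control \cite{Bro}, applied along the dual trajectory of the filter \cite{KB}. We claim no novelty for this algebra. The saving comes from applying it to the random covariance instead of its mean. The square term then already accounts for the fluctuations, so there is no separate Jensen step and no differential inequality left to compare.

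The other two proofs also use known devices. The flow $\dot S=M^2-S^2$ is a familiar way to compute a matrix square root; see, e.g., Dubois and Sa\"idi \cite[Sec.~4.1]{DS}. Passing from traces of powers to traces of continuous functions is the moment method used for Szeg\H{o}-type limit theorems \cite{GS}. Here it replaces the Nystr\"om eigenvalue theorem on which \cite{WAP} relies. The performance measure, clarity, is due to Agrawal and Panagou \cite{AP}.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \cite{WAP}. The state $x(t)\in\R^n$ and the measurement $y(t)$ satisfy
\[
\dot x=Ax+\text{noise},\qquad y=H(t)x+\text{noise},
\]
with independent white Gaussian noises of intensities $Q_c\succeq0$ and $V_c(t)\succ0$. The matrices $H$ and $V_c$ depend on the random sensor locations. They enter the covariance only through the information matrix $G:=H^\top V_c^{-1}H\succeq0$, a jointly measurable process with locally integrable paths.

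Given the sensing history, the filter covariance $\Sigma(t)\succeq0$ is the locally absolutely continuous solution of
\begin{equation}\label{eq:Sigma}
\dot\Sigma=A\Sigma+\Sigma A^\top+Q_c-\Sigma G\Sigma,\qquad t\ge t_0 .
\end{equation}
The initial value $\Sigma(t_0)$ may be random, with finite mean. We write $\Sb(t):=\E[\Sigma(t)]$. Since $\Sigma G\Sigma\succeq0$, variation of constants gives the usual bound by the covariance without measurements,
\begin{equation}\label{eq:apriori}
0\preceq\Sigma(t)\preceq e^{A(t-t_0)}\Sigma(t_0)e^{A^\top(t-t_0)}+\int_0^{t-t_0}e^{As}Q_ce^{A^\top s}\,ds .
\end{equation}
In particular, $\E\|\Sigma(t)\|$ is bounded on bounded intervals. Throughout, $\|\cdot\|$ is the Frobenius norm.

For a constant matrix $\Gb\succeq0$, the averaged Riccati equation is
\begin{equation}\label{eq:Delta}
\dot\Delta=A\Delta+\Delta A^\top+Q_c-\Delta\Gb\Delta,\qquad \Delta(t_0)=\Sb(t_0).
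\end{equation}
Its solution is deterministic. Being itself a Kalman--Bucy covariance, it exists and is positive semidefinite for all $t\ge t_0$. The problem is to compare $\Sb$ with $\Delta$.

\section{The Continuous-Time Upper Bound and Its Analysis}

\subsection{Upper Bound on the Expected Covariance}

\begin{thm}\label{thm:main}\textbf{[Covariance Upper Bound]}
Suppose that
\begin{equation}\label{eq:hyp}
\E[G(t)\mid\Sigma(t)]=\Gb\quad\text{for almost every }t\ge t_0 .
\end{equation}
Then $\Sb(t)\preceq\Delta(t)$ for all $t\ge t_0$.
\end{thm}

\begin{proof}
Fix $\tau\ge t_0$ and $\xi\in\R^n$. Let $z$ solve the deterministic linear equation
\[
\dot z=(\Gb\Delta-A^\top)z\quad\text{on }[t_0,\tau],\qquad z(\tau)=\xi,
\]
and put $u:=\Delta z$ and $w:=\Sigma z$. On each sample path, Eqs.~\eqref{eq:Sigma} and~\eqref{eq:Delta} give, for almost every $t$,
\begin{align}
\frac{d}{dt}\,z^\top(\Delta-\Sigma)z
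&=2(u-w)^\top(\Gb u-A^\top z)+2(u-w)^\top A^\top z-u^\top\Gb u+w^\top Gw\notag\\
&=u^\top\Gb u-2u^\top\Gb w+w^\top Gw .\label{eq:identity}
\end{align}
Since $w(t)$ is a function of $\Sigma(t)$, Eq.~\eqref{eq:hyp} gives $\E[w^\top Gw]=\E[w^\top\Gb w]$ for almost every $t$.\footnote{No second moment has to be assumed: apply the tower property on the event $\{|w|\le R\}$ and let $R\to\infty$ by monotone convergence.}

Integrate Eq.~\eqref{eq:identity} over $[t_0,\tau]$ and take expectations. The two operations commute, because the first two terms are integrable by Eq.~\eqref{eq:apriori} and the third is nonnegative. The boundary term at $t_0$ has mean zero, so
\begin{equation}\label{eq:gap}
\xi^\top\big(\Delta(\tau)-\Sb(\tau)\big)\xi=\int_{t_0}^{\tau}\E\big[(u-w)^\top\Gb\,(u-w)\big]\,dt\ \ge\ 0 .
\end{equation}
As $\tau$ and $\xi$ were arbitrary, the theorem follows.
\end{proof}

\begin{rem}
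Eq.~\eqref{eq:gap} identifies the slack of the bound: it is the accumulated mean square of $\Gb^{1/2}(\Delta-\Sigma)z$. No matrix is inverted, so $\Sigma$, $\Delta$, $Q_c$ and $\Gb$ may be singular, and $A$ is arbitrary. If Eq.~\eqref{eq:hyp} is weakened to $\E[G(t)\mid\Sigma(t)]\succeq\Gb$, with $G(t)$ integrable, the equality in Eq.~\eqref{eq:gap} becomes ``$\ge$'' and the bound still holds.
\end{rem}

\subsection{Closed Form of the Steady State}

We next specialize to isotropic dynamics, for which Eq.~\eqref{eq:Delta} is a square-root flow in other coordinates. For $a<0$ and $q_c>0$, define the continuous function
\begin{equation}\label{eq:gamma}
\gamma(\lambda):=\frac{q_c}{\sqrt{a^2+q_c\lambda}-a},\qquad\lambda\ge0 .
\end{equation}
A symmetric equilibrium $X$ of Eq.~\eqref{eq:Delta} is called \emph{stabilizing} if $A-X\Gb$ is Hurwitz.

\begin{thm}\label{thm:closed}\textbf{[Steady State]}
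Let $A=aI$ with $a<0$, let $Q_c=q_cI$ with $q_c>0$, and let $\Gb\succ0$. Then
\[
\Delta_\infty:=\gamma(\Gb)=q_c\Big(\sqrt{a^2I+q_c\Gb}-aI\Big)^{-1}
\]
is the unique stabilizing equilibrium of Eq.~\eqref{eq:Delta}, and $\Delta(t)\to\Delta_\infty$ from every $\Delta(t_0)\succeq0$. Its eigenvalues are $\gamma(\lambda_i)$, where the $\lambda_i$ are those of $\Gb$.
\end{thm}

\begin{proof}
Put $M:=(a^2I+q_c\Gb)^{1/2}$ and $S:=\Gb^{1/2}\Delta\Gb^{1/2}-aI$. Then Eq.~\eqref{eq:Delta} reads
\[
\dot S=M^2-S^2,
\]
and $A-\Delta\Gb=-\Gb^{-1/2}S\,\Gb^{1/2}$. A stabilizing equilibrium therefore corresponds to $S^2=M^2$ with $S\succ0$, that is, to $S=M$. Since $(M+aI)(M-aI)=q_c\Gb$ and $M$ commutes with $\Gb$, this equilibrium is $\Gb^{-1}(M+aI)=q_c(M-aI)^{-1}$.

For convergence, note that $Z:=S-M$ satisfies $\dot Z=-SZ-ZM$. Both $S$ and $M$ are $\succeq|a|I$, so
\[
\tfrac{d}{dt}\|Z\|^2=-2\tr\big(Z(S+M)Z\big)\le-4|a|\,\|Z\|^2 .
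\]
Hence $Z(t)\to0$, and so $\Delta(t)\to\Delta_\infty$.
\end{proof}

\subsection{Scope of the Hypothesis}

Eq.~\eqref{eq:hyp} cannot be replaced by $\E[G(t)]=\Gb$. For example, take $n=1$, $A=Q_c=0$ and $\Sigma(0)=1$, and let $G$ be constant in time but not deterministic. Then $\Sb(t)=\E[(1+Gt)^{-1}]>(1+\Gb t)^{-1}=\Delta(t)$ for $t>0$. The next observation shows how strong the hypothesis is.

\begin{prop}\label{prop:rigid}\textbf{[Deterministic Initial Covariance]}
If Eq.~\eqref{eq:hyp} holds and $\Sigma(t_0)$ is deterministic, then almost surely $\Sigma(t)=\Delta(t)$ for all $t\ge t_0$, and $G(t)=\Gb$ at almost every $t$ for which $\Delta(t)\succ0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

Under Eq.~\eqref{eq:hyp}, then, the slack in Eq.~\eqref{eq:gap} can be nonzero only if $\Sigma(t_0)$ is random.

\section{Application to Spatiotemporal Fields}

\subsection{Field and Sensing Model}\label{sec:model}

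We recall the model of \cite[Sec.~5]{WAP}. Let $D\subset\R^d$ be compact, with Lebesgue measure $|D|>0$. Let $k_S$ be a continuous, symmetric, strictly positive definite kernel on $D$, such as the Mat\'ern-$\frac12$ kernel. The grid consists of distinct points $p_1,\dots,p_{N_g}\in D$ of a cubic lattice with spacing $\delta$. Wang et al.\ take $N_g\delta^d=|D|$; we need only $N_g\delta^d\to|D|$ as $\delta\to0$.

With $K:=[k_S(p_i,p_j)]_{i,j}$, the field on the grid is $K^{1/2}Cx$, where $x$ is a latent state and $C$ is determined by the temporal kernel. The error covariance of the field is thus
\[
\Pi=\mathcal T(\Sigma),\qquad \mathcal T(X):=K^{1/2}CXC^\top K^{1/2}.
\]
For the Mat\'ern-$\frac12$ temporal kernel, $A=aI$, $Q_c=q_cI$ and $C=C_0I$, where the scalars $a<0$, $q_c>0$ and $C_0\ne0$ do not depend on the grid.

There are $N_r$ sensors, each with noise variance $\sigma_m^2>0$ and sampling period $h>0$. The continuous-time measurement model has
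\[
H=K_{rg}K^{-1/2}C,\qquad V_c=h\big(\sigma_m^2I+K_{rr}-K_{rg}K^{-1}K_{rg}^\top\big),
\]
where $K_{rg}$ and $K_{rr}$ are the sensor--grid and sensor--sensor kernel matrices.

Suppose that each sensor is uniformly distributed on the grid. Let the $j$th column of $J\in\R^{N_g\times N_r}$ be the coordinate vector of the point occupied by sensor $j$. Then $K_{rg}=J^\top K$ and $K_{rr}=J^\top KJ$, so $H=J^\top K^{1/2}C$ and $V_c=h\sigma_m^2I$. Since $\E[JJ^\top]=(N_r/N_g)I$, the averaged information matrix is
\begin{equation}\label{eq:Gbar}
\Gb=\E[G]=\theta\,C^\top\frac{K}{N_g}\,C,\qquad\theta:=\frac{N_r}{\sigma_m^2h}.
\end{equation}

\subsection{Lower Bound on the Expected Clarity}

A scalar Gaussian variable of variance $v$ has clarity $1/(1+v)$ \cite{AP}. The spatial average of clarity is $\bar q(t):=N_g^{-1}\sum_i(1+\Pi_{ii}(t))^{-1}$. For $X\succeq0$, set
\[
\ell(X):=\Big(1+\frac{1}{N_g}\tr\mathcal T(X)\Big)^{-1}.
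\]
The following is \cite[Thm.~15]{WAP}. We include it for completeness, with its two uses of Jensen's inequality merged.

\begin{thm}\label{thm:clarity}\textbf{[Clarity Lower Bound]}
If $\Sb(t)\preceq\Delta(t)$, then $\E[\bar q(t)]\ge\ell(\Delta(t))$.
\end{thm}
\begin{proof}
Apply Jensen's inequality to the convex function $1/(1+v)$, averaging over the sensing history and the index $i$ together. This gives $\E[\bar q(t)]\ge\ell(\Sb(t))$. Since $\mathcal T$ preserves the semidefinite order, $\ell(\Sb(t))\ge\ell(\Delta(t))$.
\end{proof}

When the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:closed} both hold, it follows that $\liminf_{t\to\infty}\E[\bar q(t)]\ge\ell(\Delta_\infty)$. It remains to see how $\ell(\Delta_\infty)$ depends on the grid.

\subsection{The Grid-Independent Limit}

We use Mercer's classical expansion \cite{Mer} in the following form. The integral operator with kernel $k_S$ on $L^2(D)$ has eigenvalues $\nu_i\ge0$ and orthonormal eigenfunctions $\psi_i$ such that
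\begin{equation}\label{eq:mercer}
k_S(p,p')=\sum_{i\ge1}\nu_i\psi_i(p)\psi_i(p'),
\end{equation}
uniformly for $p,p'$ in the support of Lebesgue measure on $D$, a subset of full measure. We also need the convergence of Riemann sums, which we state because $D$ is only assumed compact.

\begin{lem}\label{lem:riemann}
For $m\ge1$ and continuous $F:D^m\to\R$, the average of $F$ over $\{p_1,\dots,p_{N_g}\}^m$ tends to $|D|^{-m}\int_{D^m}F$ as $\delta\to0$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:riemann}.
\end{proof}

\begin{thm}\label{thm:limit}\textbf{[Grid-Independent Limit]}
In the model of Section~\ref{sec:model}, take the Mat\'ern-$\frac12$ temporal kernel and uniform on-grid sensing with $\theta$ fixed. Then
\[
\lim_{\delta\to0}\ell(\Delta_\infty)=\bigg(1+C_0^2\sum_{i\ge1}\frac{\nu_i}{|D|}\,\gamma\Big(\theta C_0^2\frac{\nu_i}{|D|}\Big)\bigg)^{-1},
\]
and the series converges.
\end{thm}

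\begin{proof}
Put $L:=K/N_g$, $\mu_i:=\nu_i/|D|$ and $g(s):=\gamma(\theta C_0^2s)$. By Eq.~\eqref{eq:Gbar} and Theorem~\ref{thm:closed}, $\Delta_\infty=g(L)$, so $N_g^{-1}\tr\mathcal T(\Delta_\infty)=C_0^2\tr(Lg(L))$. We must show that
\begin{equation}\label{eq:trace}
\tr\big(Lg(L)\big)\longrightarrow\sum_i\mu_i\,g(\mu_i).
\end{equation}
For $m\ge1$, $\tr L^m$ is the grid average of the cyclic product $k_S(r_1,r_2)\cdots k_S(r_m,r_1)$. Hence
\[
\tr L^m\longrightarrow\frac1{|D|^m}\int_{D^m}k_S(r_1,r_2)\cdots k_S(r_m,r_1)\,dr=\sum_i\mu_i^m,
\]
where the equality follows from Eq.~\eqref{eq:mercer} and orthonormality. So Eq.~\eqref{eq:trace} holds with any polynomial in place of $g$.

Let $\kappa:=\max_Dk_S(p,p)$. The eigenvalues of $L$ are nonnegative and sum to at most $\kappa$. By the case $m=1$, the same is true of the $\mu_i$, so the series in Eq.~\eqref{eq:trace} converges. By Weierstrass's theorem, for any $\varepsilon>0$ there is a polynomial within $\varepsilon$ of $g$ on $[0,\kappa]$. Substituting it for $g$ changes each side of Eq.~\eqref{eq:trace} by at most $\kappa\varepsilon$, for every $\delta$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves Eq.~\eqref{eq:trace}.
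\end{proof}

\begin{rem}
Theorems~\ref{thm:closed} and~\ref{thm:limit} concern the deterministic matrix $\Delta$ and do not use Eq.~\eqref{eq:hyp}. Reading $\ell(\Delta_\infty)$ as a guarantee does require $\Sb\preceq\Delta$. If $N_r<N_g$ in the model of Theorem~\ref{thm:limit}, then $G(t)$ is singular while $\Gb$ is not. By Proposition~\ref{prop:rigid}, Eq.~\eqref{eq:hyp} then fails whenever $\Sigma(t_0)$ is deterministic and $\Delta\succ0$. For such initial data, Wang et al.\ relate $\Delta$ to the sampled filter through a separate fast-sampling limit \cite[Prop.~12]{WAP}, which we neither use nor reprove.
\end{rem}

\section{Conclusions}

Under the conditional-mean hypothesis of \cite{WAP}, every quadratic form of the gap between the averaged Riccati solution and the mean Kalman--Bucy covariance is the integral of a mean square. One scalar differentiation shows this and proves the upper bound. In the stable isotropic case with positive definite averaged information, the steady state reduces to a matrix square root. For the field model, its limit under grid refinement reduces to Riemann sums for traces of powers. Proposition~\ref{prop:rigid} suggests a next step: to estimate the mean of $w^\top(G-\Gb)w$ in Eq.~\eqref{eq:identity} for temporally correlated sensing, where it need not vanish.

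\begin{thebibliography}{99}

\bibitem{AP}
D.~R. Agrawal and D.~Panagou. Sensor-based planning and control for robotic systems: Introducing clarity and perceivability. \emph{IEEE Control Systems Letters}, 7, 2023.

\bibitem{ALT}
M.~Al Ahdab, J.~Leth, and Z.-H. Tan. Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics. In \emph{Proc.\ 42nd International Conference on Machine Learning}, PMLR 267, pages 703--729, 2025. arXiv:2507.11240.

\bibitem{BD17}
A.~N. Bishop and P.~Del Moral. On the stability of Kalman--Bucy diffusion processes. \emph{SIAM Journal on Control and Optimization}, 55, 2017. arXiv:1610.04686.

\bibitem{BD19}
A.~N. Bishop and P.~Del Moral. On the stability of matrix-valued Riccati diffusions. \emph{Electronic Journal of Probability}, 24, 2019. arXiv:1808.00235.

\bibitem{Bro}
R.~W. Brockett. \emph{Finite Dimensional Linear Systems}. Wiley, 1970.

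\bibitem{CH}
H.~Choe and S.~Han. Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics. arXiv:2604.21302, 2026.

\bibitem{DS}
F.~Dubois and A.~Sa\"idi. Homographic scheme for Riccati equation. arXiv:1101.2060, 2011.

\bibitem{GS}
U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

\bibitem{Gup}
V.~Gupta, T.~H. Chung, B.~Hassibi, and R.~M. Murray. On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage. \emph{Automatica}, 42(2):251--260, 2006.

\bibitem{KB}
R.~E. Kalman and R.~S. Bucy. New results in linear filtering and prediction theory. \emph{Journal of Basic Engineering}, 83(1):95--108, 1961.

\bibitem{Mer}
J.~Mercer. Functions of positive and negative type, and their connection with the theory of integral equations. \emph{Philosophical Transactions of the Royal Society A}, 209:415--446, 1909. For general compact domains, see A.~Gheondea, An operator theoretical approach to Mercer's theorem, arXiv:2512.06475, 2025.

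\bibitem{Sin}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry. Kalman filtering with intermittent observations. \emph{IEEE Transactions on Automatic Control}, 49(9):1453--1464, 2004.

\bibitem{WAP}
X.~Wang, D.~R. Agrawal, and D.~Panagou. Kalman-Bucy filtering with randomized sensing: Fundamental limits and sensor network design for field estimation. arXiv:2511.03740, 2025.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Fix $\tau>t_0$ and put $X:=\Delta-\Sigma$. By Eq.~\eqref{eq:apriori}, $\Sigma$ and $X$ are bounded on $[t_0,\tau]$ by a deterministic constant. Subtracting Eq.~\eqref{eq:Sigma} from Eq.~\eqref{eq:Delta} gives
\[
\dot X=(A-\Delta\Gb)X+X(A^\top-\Gb\Sigma)+\Sigma(G-\Gb)\Sigma,\qquad X(t_0)=0 .
\]
Since $X(t)$ is a function of $\Sigma(t)$, Eq.~\eqref{eq:hyp} gives $\E\tr\big(X\Sigma(G-\Gb)\Sigma\big)=0$ for almost every $t$. Fubini's theorem applies because $\E\|G(t)\|\le\tr\Gb$ for almost every $t$. Hence, for some constant $c$,
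\[
\E\|X(t)\|^2=2\int_{t_0}^t\E\tr(X\dot X)\,ds\le c\int_{t_0}^t\E\|X(s)\|^2\,ds,\qquad t\le\tau .
\]
Gr\"onwall's inequality and the continuity of paths give $X\equiv0$ almost surely. The equation for $\dot X$ then reduces to $\Delta(G-\Gb)\Delta=0$ at almost every $t$, which gives the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:riemann}}\label{app:riemann}

The product grid in $D^m$ satisfies the same assumptions as the grid in $D$, so we may take $m=1$. Extend $F$ to a continuous function of compact support on $\R^d$. Let $U_\delta$ be the union of the lattice cubes of side $\delta$ centered at the grid points, so that $|U_\delta|=N_g\delta^d\to|D|$.

The set $U_\delta$ lies within distance $\delta\sqrt d$ of the compact set $D$. Therefore $|U_\delta\setminus D|\to0$, and consequently $|D\setminus U_\delta|\to0$. By the uniform continuity and boundedness of $F$,
\[
\delta^d\sum_iF(p_i)=\int_{U_\delta}F+o(1)=\int_DF+o(1).
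\]
Dividing by $N_g\delta^d$ completes the proof.\qed

\end{document}
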